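# Greedy Piercing and the Maximum Depth of Boxes: A Near-Linear Trade-Off and Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of points is *$\rho$-greedy* for a set of $n$ axis-parallel boxes in $\mathbb{R}^d$ if it hits every box, and each point hits at least $1/\rho$ times as many new boxes as the best available point. If the points must come from a given finite set, a 2-greedy sequence can be found in near-linear time. We ask how small $\rho$ can be when the points may lie anywhere.

For fixed $d\ge3$ and $\log^{2d+3}n\le\beta\le n^{1/12}$, we obtain $\rho=O((\log_\beta n)^{d-2})$ in $O(n\beta)$ time. The same method approximates the maximum depth of weighted boxes within this factor by a $(\max,+)$ circuit of size $n\beta$. Our main result is that this factor is asymptotically optimal for circuits of that size, even with arbitrary monotone real gates. The lower bound also holds for Boolean circuits with negations and $k$ layers, if $\beta\ge(50\log n)^{2k+2}$. Finally, under the combinatorial clique conjecture, no combinatorial algorithm approximates the maximum depth within a constant factor in $n^{1+o(1)}$ time, already in $\mathbb{R}^3$.

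## 1 Introduction

Let $\mathcal R$ be a set of $n$ closed axis-parallel boxes in $\mathbb{R}^d$, where $d\ge3$ is fixed, and let $X\subseteq\mathbb{R}^d$. A *hitting set* is a subset of $X$ that meets every box. We write $\kappa(X,\mathcal R)$ for its minimum size, or $\infty$ if there is none. In the *discrete model* $X$ is a finite part of the input, and in the *continuous model* $X=\mathbb{R}^d$.

The *depth* of a point is the number of boxes containing it, and $\Delta(\mathcal R)$ is the maximum depth over $\mathbb{R}^d$. For nonnegative weights $w$ on the boxes, $\Delta(w)$ is the maximum total weight of boxes with a common point. A *$\rho$-approximation* of $\Delta$ is a number in $[\Delta/\rho,\Delta]$.

Call an ordered hitting set $p_1,p_2,\ldots$ *$\rho$-greedy* if, with respect to the boxes missed by $p_1,\ldots,p_{i-1}$, the depth of $p_i$ is at least $1/\rho$ times that of every point of $X$. By the standard analysis of the greedy algorithm, such a sequence has length $O(\rho\kappa\log n)$. Moreover, for every $k$, its first $k$ points hit at least $1-e^{-1/\rho}$ times as many boxes as the best $k$ points do. One sequence thus serves all budgets.

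Agarwal, Ezra and Sharir [2, Section 4] compute a 2-greedy sequence in near-linear time in the discrete model. They remark that they cannot extend their algorithm to the continuous model without a significant slowdown. Later work found small hitting sets in the continuous model by other methods. This leaves a question about the greedy rule itself: *how greedy can a near-linear algorithm be in the continuous model?* Already the first point must approximate $\Delta(\mathcal R)$, and we study the trade-off between the cost and the quality of this approximation.

**Previous results.** In the plane, the maximum depth of rectangles can be computed in $O(n\log n)$ time [14]; see [5] for approximation algorithms for other planar regions. For $d\ge3$ it can be computed in $O(n^{d/2})$ time [8, 17]. Chan [7] reduced clique detection to the exact problem. Künnemann [15] and Gorbachev and Künnemann [12] gave reductions from cliques in hypergraphs. These reductions were designed for exact computation. We know of no earlier result, in any model, that excludes all constant approximation factors in one fixed dimension.

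Agarwal *et al.* [3] showed that a set of $O(n^{1+\log d})$ candidate points suffices to approximate the maximum depth within $2^{O(d)}$. Bhore and Chan [6] compute an $O(\delta^{-d}\log\log\kappa)$-approximate hitting set in the continuous model in $O(n^{1+\delta})$ time. Their divide-and-conquer scheme also readily yields an $O(\delta^{-d})$-approximation of the maximum depth in the same time. If only the size of the hitting set matters, their algorithm is preferable to a greedy one.

**Our results.** Logarithms are binary unless a base is shown, $n$ is sufficiently large, and implied constants may depend on $d$. Call $\beta$ *admissible* if $\log^{2d+3}n\le\beta\le n^{1/12}$, and put
$$L=\log_\beta n .$$

In Section 3 we compute an $O(L^{d-2})$-greedy sequence in $O(n\beta)$ time. The algorithm is a simple combination of trees of large degree, as in [6], with the threshold sweep of [2]. We also show that passing to the discrete model, using $n\beta$ candidate points that must serve all subfamilies of $\mathcal R$, loses a factor of $\Theta(L^{d-1})$ in the worst case.

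Our main result, in Section 4, is that the exponent $d-2$ is optimal for monotone computation. As in the semigroup model of range searching [10], the boxes are known in advance and only their weights are input. The circuit may depend on the boxes in any way, and its gates may be arbitrary nondecreasing real functions of up to $\beta$ arguments. Table 1 summarizes the resulting tight bounds, which need no unproved assumption. We prove the same lower bound for Boolean circuits with negations and few layers.

| *number of gates* | *best factor for monotone circuits* |
|---|---|
| $n\beta$, with $\beta$ admissible | $\Theta((\log_\beta n)^{d-2})$ |
| $n^{1+\delta}$, with fixed $0<\delta\le1/12$ | $\Theta(\delta^{-(d-2)})$ |
| $n\log^{C}n$, with fixed $C\ge2d+3$ | $\Theta\big((\log n/(C\log\log n))^{d-2}\big)$ |

**Table 1.** Approximating the maximum depth of a worst-case set of $n$ weighted boxes in $\mathbb{R}^d$, for $d\ge3$.

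In Section 5 we reduce clique detection to depth approximation, with an arbitrarily large gap in any fixed dimension $d\ge3$. The *combinatorial clique conjecture* (see, e.g., [1]) asserts that, for fixed $K\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $K$-clique in an $N$-vertex graph in $O(N^{K-\varepsilon})$ time. Here "combinatorial" has its customary informal meaning, which excludes fast matrix multiplication and related methods. Under this conjecture, a combinatorial algorithm running in $O(n^{1+\delta})$ time has approximation factor $\Omega(\delta^{-(d-2)/(d-1)})$. We claim no lower bound for unrestricted algorithms.

## 2 Canonical Boxes

**Rank space.** Write $[m]=\{0,\ldots,m-1\}$. Lowering a coordinate of a point to the nearest left endpoint of a box on that axis never moves the point out of a box. After sorting, we may therefore assume that every input box is a product of nonempty integer intervals in $[n]$. Conversely, we identify a product of integer intervals with its convex hull. By the same observation, the maximum depth of such boxes is attained at an integer point.

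**Canonical intervals and shapes.** Let $b\ge2$ and $t\ge1$ be integers, and write the elements of $[b^t]$ with $t$ digits in base $b$. A *canonical interval of level $j$* consists of the numbers with $j$ prescribed leading digits.

Every integer interval $I\subseteq[b^t]$ is a disjoint union of at most $2bt$ canonical intervals of levels $1,\ldots,t$. Indeed, take the maximal such intervals contained in $I$. The parent of each contains an endpoint of $I$, so there are at most $2b$ per level. They can be listed in $O(bt)$ time.

A *canonical box of shape* $a=(a_1,\ldots,a_d)$ is a product of canonical intervals of levels $a_1,\ldots,a_d$. We use the shapes
$$\Sigma_t=\{a\in\mathbb{Z}_{\ge0}^d \mid a_1+\cdots+a_d=t\}.$$
Their number $K$ satisfies
$$\frac{t^{d-1}}{(d-1)!}\le K=\binom{t+d-1}{d-1}\le(t+1)^{d-1}. \tag{1}$$
For each $a\in\Sigma_t$, the $b^t$ canonical boxes of shape $a$ partition $[b^t]^d$.

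**A hard family.** Tomon [21] used random subfamilies of such boxes to obtain lower bounds for piercing and coloring. We compare a random subfamily with the set of boxes through a random point.

**Lemma 2.1.** *For admissible $\beta$ there are a set $\mathcal R^*$ of $n$ boxes, integers $K=\Omega(L^{d-1})$ and $D=O(L)$, and independent random subsets $\mathcal P,\mathcal G\subseteq\mathcal R^*$ such that:*

(i) *$\mathcal P$ consists of $K$ boxes with a common point, and $\Delta(\mathcal R^*)=K\le\sqrt\beta$.*

(ii) *Any given box belongs to $\mathcal P$ with probability at most $\beta^{-10}$. Any two given distinct boxes both belong to $\mathcal P$ with probability at most $1/(n\beta^9)$.*

(iii) *$\mathcal G$ contains each box independently with probability $1/\beta$, and $\Pr[\Delta(\mathcal G)>D]\le1/n$.*

*Proof.* Put $t=\lfloor L/12\rfloor\ge1$, $K=|\Sigma_t|$, and $b=\lfloor(n/K)^{1/t}\rfloor$. By (1), $K=\Omega(L^{d-1})$ and $K\le\log^{d-1}n\le\sqrt\beta$. Since $n^{1/t}\ge\beta^{12}$, we have $b\ge\beta^{10}$. Hence $(1+1/b)^t\le2$, and
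$$Kb^t\le n\le2Kb^t\le\beta b^t .$$
Let $\mathcal R^*$ consist of the $Kb^t$ canonical boxes with shapes in $\Sigma_t$, together with $n-Kb^t$ further boxes that meet no other box. Let $\mathcal P$ be the set of boxes containing a uniformly random point of $[b^t]^d$. This gives (i).

A box with shape in $\Sigma_t$ prescribes $t$ digits of the random point, so it lies in $\mathcal P$ with probability $b^{-t}\le\beta^{-10}$. Distinct boxes of equal shape are disjoint. Boxes of distinct shapes $a,a'$ together prescribe $\sum_i\max\{a_i,a'_i\}\ge t+1$ digits. Both therefore lie in $\mathcal P$ with probability at most $b^{-t-1}\le1/(n\beta^9)$. This gives (ii).

Finally, put $D=\lceil2(d+1)L\rceil$. A fixed grid point lies in at least $D$ boxes of $\mathcal G$ with probability at most
$$(K/\beta)^D\le\beta^{-D/2}\le n^{-d-1}.$$
There are $b^{dt}\le n^d$ grid points, and (iii) follows. □

## 3 Greedy Sequences in the Continuous Model

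In this section $\mathcal R$ is an arbitrary set of $n$ boxes. Put $t=\lceil2dL\rceil$ and $b=\lceil n^{1/t}\rceil\le2\beta^{1/(2d)}$. Then $[n]\subseteq[b^t]$ and $bt\ge\log n$. Admissibility of $\beta$ gives
$$(2bt)^{d-1}\log^2n=o(\beta). \tag{2}$$

**Reduction to the plane.** For each box $I_1\times\cdots\times I_d$, split $I_1,\ldots,I_{d-2}$ into canonical intervals. This partitions the box into *pieces* $\sigma\times I_{d-1}\times I_d$, whose *base* $\sigma$ is a product of $d-2$ canonical intervals of levels $1,\ldots,t$. There are at most $m=(2bt)^{d-2}n$ pieces.

Let $\mathcal R_\sigma$ be the collection of rectangles $I_{d-1}\times I_d$ arising from pieces with base $\sigma$. Each inherits the weight of its box. Let $\Delta_\sigma(w)$ be their maximum weighted depth in the plane.

**Lemma 3.1.** *For all nonnegative weights, $\max_\sigma\Delta_\sigma(w)\le\Delta(w)\le t^{d-2}\max_\sigma\Delta_\sigma(w)$.*

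*Proof.* If $y$ lies in some rectangles of $\mathcal R_\sigma$ and $x\in\sigma$, then $(x,y)$ lies in the corresponding boxes, which are distinct. Conversely, every box containing a grid point $(x,y)$ has a piece containing it, and $x$ lies in only $t^{d-2}$ bases. □

We compute $\Delta_\sigma(w)$ by the usual sweep with a segment tree, processing insertions before deletions at equal coordinates. A node $v$ stores the total weight $s_v$ of the active rectangles assigned to it. It also stores $\mu_v=s_v+\max\{\mu_{v'},\mu_{v''}\}$, where $v',v''$ are its children; at a leaf, $\mu_v=s_v$. An event changes $O(\log n)$ of these values, and $\Delta_\sigma(w)$ is the largest value ever taken at the root.

No subtraction is needed. Keep $s_v$ at the root of a balanced tree of additions, with one leaf for each rectangle ever assigned to $v$. The leaf holds the weight of the rectangle while it is active, and $0$ otherwise. Each event then creates $O(\log^2n)$ binary $\max$ and $+$ gates, wired independently of $w$. By (2), this gives a circuit for $\max_\sigma\Delta_\sigma(w)$ with $O(m\log^2n)=o(n\beta)$ gates.

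**The greedy algorithm.** Call a box *live* if it has not yet been hit, and let $\Delta_\sigma$ now refer to the live boxes, with unit weights. We run one stage for each threshold $\theta=2^{\lfloor\log n\rfloor},\ldots,2,1$. At the start of a stage, $\Delta_\sigma<2\theta$ for every $\sigma$; this is clear for the first stage.

In a stage, we sweep the live rectangles of each $\mathcal R_\sigma$ in turn. While the sweep line contains a point $y$ in at least $\theta$ live rectangles, we output $(x,y)$ for some $x\in\sigma$. We then find all live boxes containing $(x,y)$, mark them as hit, and remove their rectangles from the current sweep.

Each output point hits at least $\theta$ live boxes. By Lemma 3.1, no point lies in $2\theta t^{d-2}$ live boxes. After its sweep, $\Delta_\sigma<\theta$, and this persists because the live set only shrinks. The invariant is thus maintained, and no box is live after the last stage. The output is $2t^{d-2}$-greedy.

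The sweeps take $O(m\log n)$ time per stage. To find the boxes hit by an output point, we use a $d$-level segment tree with doubly linked lists at the last level. There are at most $n$ queries, and each box is deleted once, so this costs $O(n\log^dn)$ in total. In view of (2), we have proved the following.

**Theorem 3.2.** *Let $\mathcal R$ be a set of $n$ boxes in $\mathbb{R}^d$, with $d\ge3$, and let $\beta$ be admissible.*

(i) *An $O((\log_\beta n)^{d-2})$-greedy sequence in the continuous model can be computed deterministically in $O(n\beta)$ time.*

(ii) *There is a circuit with at most $n\beta$ binary $\max$ and $+$ gates that computes an $O((\log_\beta n)^{d-2})$-approximation of $\Delta(w)$ for all nonnegative weights $w$.*

**Passing to the discrete model.** One could instead fix a set $X$ of candidate points and run a discrete algorithm. To do so, split the first $d-1$ intervals of each box, and let $X$ consist of the lowest corners of all the pieces. By (2), $|X|\le n\beta$.

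Among the pieces that have a given base and contain a grid point $p$, take the one whose last interval starts latest. Its lowest corner lies in all of them. Only $t^{d-1}$ bases are relevant to $p$, so at most $t^{d-1}$ points of $X$ hit all the boxes containing $p$.

For the converse, take $\mathcal R^*$ from Lemma 2.1 and any set $X$ of at most $n\beta$ points. At most $n\beta K^2\le n\beta^2$ pairs of boxes share a point of $X$. By Lemma 2.1(ii), some outcome of $\mathcal P$ contains none of these pairs. Then $\kappa(X,\mathcal P)\ge K$, while $\kappa(\mathbb{R}^d,\mathcal P)=1$. This gives:

**Theorem 3.3.** *Let $\beta$ be admissible. For every set $\mathcal R$ of $n$ boxes there is a set $X$ of at most $n\beta$ points such that*
$$\kappa(X,\mathcal Q)\le O\big((\log_\beta n)^{d-1}\big)\,\kappa(\mathbb{R}^d,\mathcal Q)\qquad\text{for all }\mathcal Q\subseteq\mathcal R .$$
*The factor is asymptotically optimal in the worst case.*

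**Remark.** Theorem 3.3 resembles Chazelle's space–time trade-off for orthogonal range searching [10]. The sweep gains a factor of $L$ over it by examining the points of each plane implicitly. We show next that no further gain is possible with monotone operations.

## 4 Circuit Lower Bounds

We use the notation of Lemma 2.1. A circuit has one input for each box of $\mathcal R^*$, and we identify a subset $\mathcal Q\subseteq\mathcal R^*$ with its vector of $0/1$ weights.

**Monotone circuits.** In a *monotone real circuit* [18], each gate computes an arbitrary real function that is nondecreasing in every argument. Constants are gates with no arguments. Besides $\max$ and $+$, this allows minima, thresholds, rounding, exponentials, and products of nonnegative values.

The next lemma shows that a small circuit of this kind almost never values the deep set $\mathcal P$ above the shallow set $\mathcal G$. The proof uses Razborov's method of approximations [19], with real-valued approximators.

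**Lemma 4.1.** *If $f$ is computed by a monotone real circuit with at most $n\beta$ gates, each with at most $\beta$ arguments, then $f(\mathcal P)\le f(\mathcal G)$ with probability $1-o(1)$.*

*Proof.* Put $M=\lceil\beta^2\rceil$. Call a function *simple* if it has the form
$$\mathcal Q\mapsto\max\big(\{\theta_0\}\cup\{\theta_R\mid R\in A\cap\mathcal Q\}\big),$$
where the $\theta$'s are real numbers and the *support* $A$ has at most $M$ boxes. Simple functions are monotone. We assign a simple function $\tilde g$ to each node $g$. An input is already simple, and is assigned to itself.

For a gate $g=\phi(g_1,\ldots,g_r)$, let $\psi=\phi(\tilde g_1,\ldots,\tilde g_r)$, and let $B_g$ be the union of the supports of the $\tilde g_i$. The function $\psi$ is monotone and depends only on $B_g\cap\mathcal Q$. Put $\theta_R=\psi(\{R\})$ for $R\in B_g$, and
$$\psi'(\mathcal Q)=\max\big(\{\psi(\emptyset)\}\cup\{\theta_R\mid R\in B_g\cap\mathcal Q\}\big).$$
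Then
$$\psi'(\mathcal Q)\le\psi(\mathcal Q),\quad\text{with equality if }|B_g\cap\mathcal Q|\le1. \tag{3}$$

If $|B_g|\le M$, set $\tilde g=\psi'$. Otherwise we *truncate* $g$. The support $A_g$ of $\tilde g$ then consists of $M$ boxes of $B_g$ with the largest values $\theta_R$, and $\theta_0$ is the smallest of these $M$ values. Since $\theta_0$ is at least $\psi(\emptyset)$ and at least every discarded value,
$$\tilde g(\mathcal Q)\ge\psi'(\mathcal Q),\quad\text{with equality if }A_g\cap\mathcal Q\ne\emptyset. \tag{4}$$

These choices depend only on the circuit. Consider three events:

(a) $|B_g\cap\mathcal P|\le1$ for every gate $g$.

(b) $A_g\cap\mathcal G\ne\emptyset$ for every truncated gate $g$.

(c) $\mathcal P$ avoids the support of $\tilde f$.

Each $B_g$ has at most $2\beta^3$ boxes. By Lemma 2.1(ii), event (a) fails with probability at most $n\beta\cdot2\beta^6/(n\beta^9)=2\beta^{-2}$. Event (b) fails with probability at most $n\beta(1-1/\beta)^M\le n^2e^{-\beta}$. Event (c) fails with probability at most $M\beta^{-10}$. All three bounds are $o(1)$.

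Suppose that the three events hold. Induction along the circuit, using (3), (4) and the monotonicity of the gates, gives for every gate
$$g(\mathcal P)\le\psi(\mathcal P)=\psi'(\mathcal P)\le\tilde g(\mathcal P),\qquad
\tilde g(\mathcal G)=\psi'(\mathcal G)\le\psi(\mathcal G)\le g(\mathcal G).$$
Hence $f(\mathcal P)\le\tilde f(\mathcal P)=\tilde f(\emptyset)\le\tilde f(\mathcal G)\le f(\mathcal G)$. □

If $f$ is a $\rho$-approximation of the maximum depth, then with probability $1-o(1)$,
$$K/\rho\le f(\mathcal P)\le f(\mathcal G)\le\Delta(\mathcal G)\le D .$$
Thus $\rho\ge K/D=\Omega(L^{d-2})$. The argument also applies to a random circuit that is correct on each input with probability at least $2/3$, since it is correct on both $\mathcal P$ and $\mathcal G$ with probability at least $1/3$. We arrive at our main result.

**Theorem 4.2.** *For $d\ge3$ and admissible $\beta$, there is a set of $n$ boxes in $\mathbb{R}^d$ with the following property. If a monotone real circuit with at most $n\beta$ gates, each with at most $\beta$ arguments, computes a $\rho$-approximation of $\Delta(w)$ for all $0/1$ weights $w$, then*
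$$\rho=\Omega\big((\log_\beta n)^{d-2}\big).$$
*The same holds for random circuits with error probability at most $1/3$ on each input. By Theorem 3.2(ii), the bound is tight.*

**Shallow circuits with negations.** We now consider Boolean circuits with NOT gates and with AND and OR gates of unbounded fan-in. Such a circuit has *$k$ layers* if every path contains at most $k$ AND and OR gates. A circuit with negations can easily recognize that $\mathcal P$ is much smaller than $\mathcal G$. We therefore compare $\mathcal G$ with $\mathcal G\cup\mathcal P$, following Rossman's method for cliques [20].

A *$\pi$-random restriction* independently leaves each variable free with probability $\pi$, and otherwise gives it a uniformly random value. Håstad's switching lemma [13] (see [16, Section 4.4]) states that a CNF or DNF of width $\ell$, under such a restriction, requires a decision tree of height at least $j$ with probability at most $(5\pi\ell)^j$. Applying it once per layer, with $\pi=1/(10\ell)$ and $j=\ell$, gives the following standard fact.

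> (∗) Under a $(10\ell)^{-k}$-random restriction, a circuit with $k$ layers and $s$ gates has a decision tree of height at most $\ell$, except with probability at most $s2^{-\ell}$.

Call a set $U$ of boxes *essential* for a Boolean function $g$ if the function $W\mapsto g(\mathcal G\cup W)$, for $W\subseteq U$, depends on every element of $U$. This property is determined by $\mathcal G$, and it implies $U\cap\mathcal G=\emptyset$.

**Lemma 4.3.** *Suppose that $\beta\ge(50\log n)^{2k+2}$, and that $g$ has a circuit with $k$ layers and at most $n^2$ gates. Then the expected number $E$ of essential sets of size one or two is at most $\beta^3$.*

*Proof.* Put $\ell=\lceil4\log n\rceil$ and $\pi=(10\ell)^{-k}$. Generate $\mathcal G$ in three steps. First set each variable to $0$ independently with probability $1-2/\beta$. Next apply a $\pi$-random restriction to the others, and let $Z$ be the set left free. Finally give the variables of $Z$ uniformly random values.

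Given $\mathcal G$, the boxes outside $\mathcal G$ belong to $Z$ independently, each with probability at least $\pi/\beta$. So the expected number of essential sets of size one or two *contained in $Z$* is at least $(\pi/\beta)^2E$.

By (∗), except with probability at most $n^{-2}$, the restriction of $g$ to $Z$ has a decision tree of height at most $\ell$. In that case, every nonempty essential set $U\subseteq Z$ contains a box $R$ that the tree queries on input $\mathcal G$. If $U=\{R,R'\}$, the tree must also query $R'$ on $\mathcal G$ or on $\mathcal G\cup\{R\}$. There are thus at most $\ell+2\ell^2$ such sets of size one or two. In the exceptional case there are at most $n^2$.

Consequently $(\pi/\beta)^2E\le\ell+2\ell^2+1\le4\ell^2$, and $E\le(10\ell)^{2k+2}\beta^2\le\beta^3$. □

Let $f$ have a circuit with $k$ layers and at most $n\beta$ wires, with $k$ as in the lemma. Replace each AND and OR gate by a binary tree of gates. The new circuit has at most $n\beta$ gates. Each computes a function of a subcircuit of the original circuit, possibly with some wires deleted, so Lemma 4.3 applies to it.

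For a node $g$, let $U_g\subseteq\mathcal P$ be the set of boxes on which the function $W\mapsto g(\mathcal G\cup W)$, for $W\subseteq\mathcal P$, depends. The set $U_g$ is essential for $g$. It has size at most one at an input. At a gate, it is contained in the union of the sets of the at most two arguments. Hence, if $U_f\ne\emptyset$, then either $|U_f|=1$ or some gate has $|U_g|=2$.

Since $\mathcal P$ is independent of $\mathcal G$, Lemmas 2.1(ii) and 4.3 yield
$$\Pr[U_f\ne\emptyset]\le\beta^3\cdot\beta^{-10}+n\beta\cdot\frac{\beta^3}{n\beta^9}=o(1).$$
So with probability $1-o(1)$ we have $f(\mathcal G\cup\mathcal P)=f(\mathcal G)$, although $\Delta(\mathcal G\cup\mathcal P)=K$ and $\Delta(\mathcal G)\le D$. We conclude:

**Theorem 4.4.** *Let $d\ge3$, and let $\beta$ be admissible with $\beta\ge(50\log n)^{2k+2}$. There are a set of $n$ boxes in $\mathbb{R}^d$ and integers $K,D$, with $K/D=\Omega((\log_\beta n)^{d-2})$, such that no Boolean circuit with $k$ layers and at most $n\beta$ wires accepts all subsets of maximum depth at least $K$ and rejects all those of maximum depth at most $D$.*

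**Remark.** For $\beta=n^\delta$, the theorem allows a number of layers proportional to $\delta\log n/\log\log n$.

## 5 A Reduction from Clique Detection

The circuits of Section 4 are wired before the weights are known. We now give a reduction that applies to adaptive algorithms as well. As in [12, 15], coordinates are strings of vertices, and boxes prescribe prefixes of these strings. The new feature is that the parts of the graph are themselves indexed by shapes. This makes every inconsistency cost many boxes.

**The construction.** Fix constants $t\ge1$ and $h\ge2$ with $K=|\Sigma_t|>h$. Let $H$ be an $h$-uniform $K$-partite hypergraph whose parts $V_v$, for $v\in\Sigma_t$, are copies of $[N]$. A set of vertices from distinct parts is a *clique* if every $h$ of them form an edge. The case $h=2$ is that of graphs.

View each coordinate $p_i$ of a point $p\in[N^K]^d$ as a string of $K$ digits in base $N$. Index these digits by the shapes $v\in\Sigma_t$, in nondecreasing order of $v_i$, starting from the most significant digit. Write $p_i(v)$ for the digit with index $v$.

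For each $a\in\Sigma_t$ and each clique $z=(z_v)_{v\ne a}$ on the $K-1$ parts other than $V_a$, create
$$R(a,z)=\{p\mid p_i(v)=z_v\text{ for all }i,v\text{ with }v_i<a_i\}.$$
This set prescribes a prefix of each coordinate, so it is a box. The resulting family $\mathcal R_H$ has at most $KN^{K-1}$ boxes, and can be constructed in $O(N^{K-1})$ time.

All shapes have the same sum, so each $v\ne a$ has $v_i<a_i$ for some $i$. Thus $a$ and any point of $R(a,z)$ determine $z$. In particular, boxes with the same $a$ are disjoint, and $\Delta(\mathcal R_H)\le K$. If $H$ has a $K$-clique $z$, then the point with $p_i(v)=z_v$ for all $i,v$ has depth $K$.

**The gap.** Define the *span* of a nonempty set $S\subseteq\Sigma_t$ by
$$\operatorname{sp}(S)=\sum_{i=1}^d\max_{a\in S}a_i-t .$$
It is an integer between $0$ and $(d-1)t$. Subtracting a shape of $S$ from the vector of coordinatewise maxima gives a nonnegative integer vector with sum $\operatorname{sp}(S)$. Hence
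$$|S|\le(\operatorname{sp}(S)+1)^{d-1}. \tag{5}$$
Put $\lambda=2h^{(d-2)/(d-1)}\ge2$.

**Lemma 5.1.** *Suppose that $H$ has no $K$-clique. If an integer point $p$ lies in a box $R(a,z^a)$ for each $a$ in a nonempty set $S\subseteq\Sigma_t$, then $|S|\le\max\{1,\lambda\operatorname{sp}(S)\}$.*

*Proof.* We use induction on $|S|$; the case $|S|=1$ is trivial. If $2\le|S|\le h$, then (5) gives $\operatorname{sp}(S)\ge1$ and
$$|S|\le h^{(d-2)/(d-1)}|S|^{1/(d-1)}\le\lambda\operatorname{sp}(S).$$

Let $|S|>h$. Suppose that the cliques $z^a$ agree wherever two of them are defined. Together they then select one vertex from each part. Any $h$ parts avoid $V_a$ for some $a\in S$, so the vertices selected from them belong to $z^a$ and form an edge. This would be a $K$-clique.

Hence there are $v\in\Sigma_t$ and $a',a''\in S\setminus\{v\}$ with $z^{a'}_v\ne z^{a''}_v$. Put $u=z^{a'}_v$, and
$$S_1=\{a\in S\setminus\{v\}\mid z^a_v=u\},\qquad S_2=S\setminus S_1,\qquad I=\{i\mid p_i(v)=u\}.$$
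Then $a'\in S_1$ and $a''\in S_2$. If $a\in S$ and $a_i>v_i$, then $a\ne v$ and $p_i(v)=z^a_v$. Therefore
$$a_i\le v_i\ \text{ for }a\in S_1,\ i\notin I,\qquad\quad a_i\le v_i\ \text{ for }a\in S_2,\ i\in I. \tag{6}$$

In each coordinate $i$, the larger of the maxima over $S_1$ and $S_2$ is the maximum over $S$. By (6), the smaller is at most $v_i$. Since $\sum_iv_i=t$, summing over $i$ gives
$$\operatorname{sp}(S_1)+\operatorname{sp}(S_2)\le\operatorname{sp}(S).$$
If both spans on the left are positive, the claim follows by induction.

For the remaining case, choose $i$ with $a'_i>v_i$. By (6), $i\in I$, and so $a'_i$ exceeds the $i$th entry of every shape in $S_2$. Thus $\operatorname{sp}(S_2)\le\operatorname{sp}(S)-1$. The same argument with $a''$ gives $\operatorname{sp}(S_1)\le\operatorname{sp}(S)-1$. A set of span zero is a singleton, so induction yields
$$|S|\le1+\max\{1,\lambda(\operatorname{sp}(S)-1)\}\le\lambda\operatorname{sp}(S).\qquad\square$$

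Since every span is at most $(d-1)t$, we obtain:

**Theorem 5.2.** *Fix $d\ge3$, $h\ge2$ and $t$ with $K=\binom{t+d-1}{d-1}>h$. From an $h$-uniform $K$-partite hypergraph with $N$ vertices per part, one can construct $O(N^{K-1})$ boxes in $\mathbb{R}^d$ in $O(N^{K-1})$ time. Their maximum depth is $K$ if the hypergraph has a $K$-clique, and at most $2(d-1)\,t\,h^{(d-2)/(d-1)}$ otherwise.*

Given $\rho\ge1$, take $t=\lceil A\rho^{1/(d-2)}h^{1/(d-1)}\rceil$ for a sufficiently large $A=A(d)$. By (1), $K>h$, and the ratio of the two depths in the theorem exceeds $\rho$. A general hypergraph is made $K$-partite by taking $K$ copies of its vertex set. Since $(K-1)(1+\frac1{2K})<K-\frac12$, we get:

**Corollary 5.3.** *For all constants $d\ge3$, $h\ge2$ and $\rho\ge1$ there is an integer $K>h$, with $K=O(h\rho^{(d-1)/(d-2)})$, such that the following holds. An algorithm that $\rho$-approximates the maximum depth of $n$ boxes in $\mathbb{R}^d$ in $O(n^{1+1/(2K)})$ time yields one that detects $K$-cliques in $h$-uniform $N$-vertex hypergraphs in $O(N^{K-1/2})$ time.*

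*In particular, under the combinatorial clique conjecture, a combinatorial $O(n^{1+\delta})$-time algorithm that computes a $\rho$-approximation of the maximum depth, or a $\rho$-greedy sequence in the continuous model, has $\rho=\Omega(\delta^{-(d-2)/(d-1)})$.*

**Remarks.** (i) For $h\ge3$, exhaustive search was long conjectured to be essentially optimal among all algorithms. This has recently been refuted [4, 9, 11], so we draw a lower bound from the corollary only for combinatorial algorithms.

(ii) A space sweep reduces the case $d=3$ to $O(n)$ insertions and deletions of planar rectangles. Under the same conjecture, no combinatorial data structure therefore maintains a constant-factor approximation of the maximum depth of rectangles with $n^{o(1)}$ amortized time per operation.

## 6 Conclusions

For boxes in dimension $d\ge3$, the greedy rule can be followed within a factor of $O((\log_\beta n)^{d-2})$ in $O(n\beta)$ time, for every admissible $\beta$. For the underlying depth problem, this trade-off is optimal among monotone circuits. Two questions remain open.

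- Can an unrestricted algorithm approximate the maximum depth of boxes in $\mathbb{R}^3$ within a constant factor in $n^{1+o(1)}$ time? By Theorem 5.2, it would detect $K$-cliques in $N^{K-1+o(1)}$ time in hypergraphs of uniformity $\Omega(K)$, for arbitrarily large $K$.
- Can the exponent $(d-2)/(d-1)$ in Corollary 5.3 be raised to $d-2$, to match Theorem 3.2?
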